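# Closedness Conditions and Undecidability in Time-Invariant Infinite Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

## §1. Introduction with problem setting

Nakamura and Yamasaki [9] asked when the two cones in Kretschmer's duality theorem [7] are closed, and gave sufficient conditions based mainly on local compactness. We take up their questions for programs defined by finitely many linear difference inequalities with constant coefficients on the integers. For this class we find a necessary and sufficient condition for the first cone to be closed, and we prove that neither question can be decided by an algorithm. Behind the undecidability lies the fact that such inequalities, although convex, can enforce an arbitrary computation.

Let $X$ and $Z$ be the spaces of all sequences $\mathbb Z\to R^n$ and $\mathbb Z\to R^m$. Pair them in the natural way with the spaces $Y$ and $W$ of finitely supported sequences. All four spaces carry the weak topologies, which on $X$ and $Z$ are the product topologies. Let $Q\subset Z$ and $Q^+\subset W$ be the cones of non-negative sequences. Given $m\times n$ matrices $A_0,\dots,A_d$ with $d\ge1$, put

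$$(Ax)(k)=A_0x(k)+\dots+A_dx(k+d).$$

Equations and sign restrictions are written as rows of $A$. For $y_0\in Y$ and $z_0\in Z$ we consider the following problems:

(1.1) Find $M=\inf\{\langle x,y_0\rangle;\ x\in S\}$, where $S=\{x\in X;\ Ax\ge z_0\}$.

(1.2) Find $M^*=\sup\{\langle z_0,w\rangle;\ w\in Q^+,\ A^*w=y_0\}$.

Kretschmer's cones are

$$H=\{(Ax-z,\ r+\langle x,y_0\rangle);\ x\in X,\ z\in Q,\ r\ge0\},$$

$$H^*=\{(A^*w,\ r-\langle z_0,w\rangle);\ w\in Q^+,\ r\ge0\}.$$

THEOREM 1.1 ([7]; see [9; §1]). *If $H$ or $H^*$ is closed and one of $M$, $M^*$ is finite, then $M=M^*$.*

As in [9], we call the questions of the closedness of $H$ and $H^*$ problems (H) and (H\*).

Problem (H\*) contains a question from systems theory. Call $y\in Y$ a *consequence* of $A$ if $Ax\ge0$ implies $\langle x,y\rangle\ge0$. By the bipolar theorem, the consequences form the closure of $K=A^*(Q^+)$, and $H^*=K\times[0,\infty)$ when $z_0=0$. Ten Dam and Nieuwenhuis [12] conjectured a Farkas lemma which says that every consequence lies in $K$. Borisevich [2; Chapter 3] recently disproved it, identified the closedness of $K$ as the point at issue, and gave a sufficient condition for scalar systems with two rows.

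We shall prove the following results. All statements about algorithms refer to rational data.

(I) The finite-dimensional projections of the feasible sets of bounded stationary problems, defined in §2, are exactly the bounded sets given by a recursively enumerable family of rational linear inequalities (Theorem 2.1).

(II) The set $H$ is closed if and only if a weakened form of condition (F) of [9] holds (Theorem 3.1). For one fixed $A$, this is an undecidable property of $y_0$ (Theorem 3.3).

(III) When $y_0=0$ and $z_0=0$, problem (H) is decidable, whereas problem (H\*) is not (Theorems 3.2 and 4.1).

(IV) An approximate Farkas lemma holds for every $A$. But for one fixed $A$, no kind of finite, algorithmically checkable certificate characterizes the consequences (Theorem 4.2).

For the related reachability problem of linear control, Fijalkow et al. [4] proved undecidability with non-convex control sets. For convex polytopes they proved hardness relative to open problems on linear recurrences. Our systems are convex throughout.

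Several ingredients are classical. Piecewise linear maps can simulate machines [11], finite linear programs can simulate finite computations [3], and optimality can be expressed as primal-dual feasibility. We combine these devices so that a single inequality at time $0$ enforces an infinite computation. In §3 we use linear programming over a field of rational functions, as in [6].

## §2. Main representation theorem

Denote by $\|\cdot\|$ the $\ell^1$-norm, by $\mathbf 1$ the vector of ones, and by $v^+$ the coordinatewise positive part of $v$. Let $B$ be a square matrix and $b$ a vector. Choose an integer $L\ge1$ with $\|Bv\|\le L\|v\|$ for all $v$, and put $\beta=1/(6L)$. For a vector $c$ with $\mathbf 1\le c\le2\cdot\mathbf 1$, define

$$f(v)=(Bv+b)^+,\qquad \Phi_c(e)=\sum_{k\ge1}\beta^{k-1}\,c\cdot f^k(e).$$

The series converges, since $\|f^k(e)\|\le L^k(\|e\|+k\|b\|)$. The conditions

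$$u(k+1)\ge f(u(k)),\qquad \rho(k)\ge c\cdot u(k+1)+\beta\rho(k+1),\qquad \rho(k)\ge0 \tag{2.1}$$

form a system of linear inequalities in $(u,\rho)$.

LEMMA 2.1. *If* (2.1) *holds for $0\le k\le N$ and $u(0)=e$, then*

$$\rho(0)\ge\sum_{k=1}^N\beta^{k-1}\Big(c\cdot f^k(e)+\tfrac12\|u(k)-f^k(e)\|\Big).$$

*Consequently, among the solutions for $k\ge0$ with $u(0)=e$, the least value of $\rho(0)$ is $\Phi_c(e)$, and it occurs only if $u(k)=f^k(e)$ for all $k\ge0$.*

PROOF. Put $\delta_k=u(k)-f^k(e)$ and $\varepsilon_k=u(k)-f(u(k-1))\ge0$. Then $\delta_0=0$ and $\|\delta_k-\varepsilon_k\|\le L\|\delta_{k-1}\|$, so that

$$c\cdot\delta_k\ge\|\varepsilon_k\|-2L\|\delta_{k-1}\|\ge\|\delta_k\|-3L\|\delta_{k-1}\|.$$

Multiply by $\beta^{k-1}$ and sum. Since $3L\beta=1/2$ and $\rho(0)\ge\sum_{k=1}^N\beta^{k-1}c\cdot u(k)$, the inequality follows. The value $\Phi_c(e)$ is attained by $u(k)=f^k(e)$, $\rho(k)=\Phi_c(u(k))$.

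LEMMA 2.2. *Let $b=0$. Then $\Phi_c(e)$ is the greatest value of $p(0)\cdot Be$ among the solutions of*

$$0\le p(k)\le3\cdot\mathbf 1,\qquad p(k)\le c+\beta B^Tp(k+1)\qquad(k\ge0). \tag{2.2}$$

PROOF. Put $v_k=f^k(e)$. Every solution satisfies

$$p(k)\cdot Bv_k\le p(k)\cdot v_{k+1}\le c\cdot v_{k+1}+\beta\,p(k+1)\cdot Bv_{k+1}.$$

As $\beta^kp(k)\cdot Bv_k\to0$, iteration gives $p(0)\cdot Be\le\Phi_c(e)$.

Let $D_k$ be the diagonal matrix with entry $1$ where $Bv_k$ is positive and $0$ elsewhere. If $0\le p\le3\cdot\mathbf 1$, the coordinates of $c+\beta B^Tp$ lie in $[1/2,5/2]$. Hence the map

$$(p(k))_{k}\mapsto\big(D_k(c+\beta B^Tp(k+1))\big)_{k}$$

preserves the set of sequences with coordinates in $[0,3]$. It is a contraction in the supremum norm. Its fixed point solves (2.2) and gives equality in both inequalities above.

A *counter machine* has finitely many states and finitely many counters holding non-negative integers. At each step it changes its state and adds $-1$, $0$ or $1$ to each counter, according to its present state and to which counters are zero. A zero counter is never decreased. The input is the initial value of the first counter, and halting means entering an absorbing state. Every algorithm can be translated effectively into such a machine [8].

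LEMMA 2.3. *From a counter machine one can compute a rational matrix $B$, a rational vector $e'$ and a unit coordinate vector $e''$ with the following properties. Let $b=0$, let $j\ge0$ be an integer, and put $e_j=e'+2^{-j}e''$ and $v_k=f^k(e_j)$.*

(a) *Each $v_k$ is nonzero and has coordinates in $[0,1]$.*

(b) *To each state $q$ there corresponds a coordinate which in $v_k$ equals $1$ if $k=4l$ and the machine with input $j$ is in state $q$ after $l$ steps, and equals $0$ otherwise.*

PROOF. Encode a configuration by the indicators $a_q$ of the states and by $r_i=2^{-\nu_i}$, where $\nu_1,\dots,\nu_g$ are the counter values. The constant $1$ is available as the linear form $\sum a_q$. One step of the machine is a composition of four maps $v\mapsto(B_\mu v)^+$. The first three copy their argument and append, respectively:

1. the zero tests $\zeta_i=(2r_i-1)^+$;
2. for each state and each pattern of zero counters, its indicator $\chi=(a_q+\sum_i\zeta_i'-g)^+$, where $\zeta_i'$ is $\zeta_i$ or $1-\zeta_i$ according to the pattern;
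3. the products $\chi r_i=(\chi+r_i-1)^+$.

The fourth map forms the next code, which is linear in the $\chi$ and $\chi r_i$.

Let $B$ be the cyclic block matrix formed by $B_1,\dots,B_4$. Start with the initial code in the first block and zeros elsewhere. Exactly one block is nonzero at each time, and (a) and (b) follow.

We call (1.1) a *bounded stationary problem* if its data are rational, $z_0(k)$ depends only on the sign of $k$, and the constraints include upper and lower bounds on every coordinate of $x(k)$.

THEOREM 2.1. *For a set $C\subset R^l$ the following conditions are equivalent.*

(a) *$C$ is bounded and is the solution set of a recursively enumerable family of non-strict linear inequalities with rational coefficients.*

(b) *There are $n\ge l$ and rational polytopes $\Pi_0\subset R^n$, $\Pi\subset R^{2n}$ such that $C$ consists of the vectors $(x_1(0),\dots,x_l(0))$ for the sequences satisfying*

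$$x(0)\in\Pi_0,\qquad (x(k),x(k+1))\in\Pi\quad(k\ge0). \tag{2.3}$$

(c) *$C=\{(x_1(0),\dots,x_l(0));\ x\in S\}$ for some bounded stationary problem.*

PROOF. Assume (a), and choose an integer $a\ge1$ with $C\subset[-a,a]^l$. For $\xi\in[-a,a]^l$ put $\bar\xi=(1,\xi)$. Write the given inequalities as $\alpha\cdot\bar\xi\ge0$ with $\alpha\in\mathbb Z^{l+1}$.

We check them by means of one register $\omega\in[-\Lambda,\Lambda]$, where $\Lambda=(l+1)a$. We use finitely many instructions $\iota$, each of which replaces $\omega$ by an affine function $T_\iota(\omega,\xi)\in[-\Lambda,\Lambda]$:

- for $\varepsilon\in\{-1,0,1\}^{l+1}$, the instruction $\varepsilon$ has $T_\varepsilon=(\omega+\varepsilon\cdot\bar\xi)/2$;
- the instruction *test* requires $\omega\ge0$ and has $T_{\rm test}=0$;
- the instruction *idle* has $T_{\rm idle}=\omega$.

Write $\alpha=\sum_{i<h}2^i\varepsilon_i$. Starting from $\omega=0$, the instructions $\varepsilon_0,\dots,\varepsilon_{h-1}$ produce $\omega=2^{-h}\alpha\cdot\bar\xi$. A subsequent test checks $\alpha\cdot\bar\xi\ge0$.

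Take a counter machine which, on input $0$, enumerates the vectors $\alpha$ and issues these instructions. It issues an instruction other than idle by passing once through a state reserved for it. Apply Lemma 2.3 and put $c=\mathbf 1$. Impose (2.1) and (2.2) for $k\ge0$, together with

$$u(0)=e_0,\qquad \rho(0)\le p(0)\cdot Be_0. \tag{2.4}$$

These constraints are linear, because $e_0$ is a fixed vector. By Lemmas 2.1 and 2.2 they are consistent, and every solution satisfies

$$\Phi_c(e_0)\le\rho(0)\le p(0)\cdot Be_0\le\Phi_c(e_0).$$

Hence every solution has $u(k)=f^k(e_0)$ for all $k\ge0$.

Let $\chi_\iota(k)$ be the coordinate of $u(k)$ belonging to the state reserved for $\iota$, and let $\chi_{\rm idle}(k)$ be $1$ minus the sum of these coordinates. At each time one $\chi_\iota(k)$ equals $1$ and the others vanish. Add the linear constraints

$$\xi(k+1)=\xi(k)\in[-a,a]^l,\qquad \omega(0)=0,\qquad |\omega(k)|\le\Lambda,$$

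$$|\omega(k+1)-T_\iota(\omega(k),\xi(k))|\le2\Lambda(1-\chi_\iota(k))\quad\text{for every }\iota,$$

$$\omega(k)\ge-\Lambda(1-\chi_{\rm test}(k)).$$

They say that the register obeys the instructions and passes every test. Thus the whole system is solvable exactly when $\xi(0)\in C$. The solutions constructed in Lemmas 2.1 and 2.2 are bounded by Lemma 2.3 (a), so we may add constant bounds on all variables. This proves (b), with $x=(\xi,\omega,u,\rho,p)$.

Assume (b). Confine every $x(k)$ to a sufficiently large rational cube, and use the inequalities of $\Pi_0$ and $\Pi$ as further rows of $A$. Choose $z_0$ so that the rows of $\Pi_0$ are vacuous on the cube for $k\ne0$, and those of $\Pi$ for $k<0$. This gives (c).

Assume (c). For each $N$, project the solution set of the constraints with $|k|\le N$ to $R^l$. Fourier–Motzkin elimination computes these rational polytopes, and their intersection is $C$ by Tychonoff's theorem. This gives (a).

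COROLLARY 1. *A real number is the value $M$ of a bounded stationary problem if and only if it is the limit of a computable non-decreasing sequence of rationals.*

PROOF. By compactness, the values of the truncated problems increase to $M$. Conversely, if $\mu$ is such a limit, apply the theorem to $C=[\mu,a]$ with an integer $a>\mu$, and minimize $x_1(0)$.

Thus $\pi$ is such a value, and so are some non-computable numbers. Hochman and Meyerovitch [5] gave a characterization of the same kind for the entropies of multidimensional shifts of finite type.

COROLLARY 2. *No algorithm decides, from rational polytopes $\Pi_0$ and $\Pi$, whether* (2.3) *has a real solution.*

PROOF. The passage from an enumeration and a bound in (a) to the polytopes in (b) is effective. Apply it to the family which consists of $0\le\xi\le1$ and also, if a given machine halts, of $-1\ge0$.

## §3. The closedness of the set $H$

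In our setting, condition (F) of [9] reads

(F) $\quad Ax\ge0$ and $\langle x,y_0\rangle\le0$ imply $x=0$.

By [9; Theorem 3.1] it implies that $H$ is closed when $x$ ranges over a locally compact cone. Our $X$ is not locally compact, but we shall recover the necessary compactness from time invariance.

Let $I_+$ be the set of rows $i$ for which there is an $x$, vanishing near $-\infty$, with $Ax\ge0$ and $(Ax)_i\not\equiv0$. Define $I_-$ likewise, with $x$ vanishing near $+\infty$. Let $J_\pm$ be the complements of $I_\pm$ in $\{1,\dots,m\}$. We introduce the condition

(F$_\infty$) If $Ax\ge0$ and $\langle x,y_0\rangle\le0$, then $(Ax)_i$ vanishes near $+\infty$ for each $i\in J_+$ and near $-\infty$ for each $i\in J_-$.

We need two classical theorems. By Toeplitz [13], a continuous linear map between countable products of lines has closed range. By Tucker [14], for a matrix $T$ over an ordered field there are vectors $\xi,h$ such that $T\xi\ge0$, $h\ge0$, $h^TT=0$, and every coordinate of $h+T\xi$ is positive.

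LEMMA 3.1. (a) *There are an integer $\kappa\ge0$ and $\xi^+\in X$, vanishing for $k\le0$, such that $A\xi^+\ge0$ and $(A\xi^+)_i(k)>0$ for $i\in I_+$, $k\ge\kappa$.*

(b) *If $i\in J_+$ and $k\ge a$, there is $w\in Q^+$, supported in $J_+\times[a,\infty)$, such that $w_i(k)>0$ and $A^*w$ is supported in $[a,a+d-1]$.*

PROOF. Order the field of formal Laurent series in $t$ by the sign of the lowest nonzero coefficient. Identify a sequence $x$ vanishing near $-\infty$ with $\sum x(k)t^k$. Then $A$ acts as the matrix $A(t)=\sum A_jt^{-j}$.

Apply Tucker's theorem to $A(t)$ over the subfield $R(t)$. After multiplication by positive elements, $\xi$ and $h$ are polynomial vectors and $\xi(0)=0$. The supports $I$ of $A(t)\xi$ and $J$ of $h$ are complementary. The relation $h^TA(t)=0$ shows that $I_+\subset I$.

Let $\varphi=\sum\varphi_lt^l$ be a positive Laurent polynomial. For large real $\lambda$, the coefficients $\lambda^k\sum_{l\le k}\varphi_l\lambda^{-l}$ of $\varphi/(1-\lambda t)$ are positive for all $k\ge\operatorname{ord}\varphi$. Therefore $\xi^+=\xi/(1-\lambda t)$, with $\lambda$ large, proves both $I=I_+$ and (a).

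For (b) we may take $a=0$. Put $N=k+\operatorname{ord}h_i$, and suppose that

$$x(0)=\dots=x(d-1)=0,\qquad (Ax)_j(l)\ge0\quad(j\in J,\ 0\le l\le N). \tag{3.1}$$

We may set $x=0$ at negative times, and then $Ax$ also vanishes at negative times. Let $s_j$ be the part of $(Ax)_j$ of degree at most $N$. Since $h^TA(t)=0$, the sum $\sum_{j\in J}h_js_j$ has order greater than $N$. Its terms are non-negative, so each has order greater than $N$. Hence $(Ax)_i(k)=0$.

Thus the finite system (3.1) implies $-(Ax)_i(k)\ge0$. The ordinary Farkas lemma now gives (b).

Reversal of time gives the corresponding $\xi^-$, and we take one $\kappa$ for both. It also gives (b) for $J_-\times(-\infty,a]$, with $A^*w$ supported in $[a+1,a+d]$.

Denote by $\Gamma_N$ the set of all pairs $\gamma=(i,k)$ other than those with $i\in I_+$, $k>N+\kappa$ and those with $i\in I_-$, $k<-N-\kappa$. We write $(Ax)_\gamma=(Ax)_i(k)$.

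LEMMA 3.2. *For $x\in X$, $z\in Z$ and $N\ge0$, there is $x'$ such that $x'=x$ on $[-N,N]$, $Ax'\ge Ax$, and $Ax'\ge z$ outside $\Gamma_N$.*

PROOF. Add to $x$ the pointwise finite sum $\sum_{l\ge N}t_l\big(\xi^+(\cdot-l)+\xi^-(\cdot+l)\big)$. Choose $t_l\ge0$ large enough for the required constraints at times $\pm(l+\kappa)$.

LEMMA 3.3. *Let $\Gamma$ be a set of pairs $(i,k)$ whose section at time $k$ is $J_+$ for $k>N$ and $J_-$ for $k<-N$. Let $\pi$ be restriction to $[-N,N+d]$. Suppose that $\{\pi x^\nu\}$ is bounded and that $\{(Ax^\nu)_\gamma\}$ is bounded below for each $\gamma\in\Gamma$. Then there is $x\in X$ such that, along a subsequence, $\pi x^\nu\to\pi x$ and $(Ax^\nu)_\gamma\to(Ax)_\gamma$ for all $\gamma\in\Gamma$.*

PROOF. Each $\{(Ax^\nu)_\gamma\}$ is also bounded above. This is clear if $|k|\le N$, and follows from Lemma 3.1 (b) and its mirror image otherwise. Take a diagonal subsequence and apply Toeplitz's theorem to the map $x\mapsto(\pi x,(Ax)|_\Gamma)$.

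We now have

THEOREM 3.1. *The set $H$ is closed if and only if condition* (F$_\infty$) *is fulfilled.*

PROOF. Suppose that $x$ violates (F$_\infty$). By symmetry we may assume that $(Ax)_i(k)>0$ for some $i\in J_+$ and all $k$ in an infinite set $E$ of positive integers. By Lemma 3.1 (b) there are constants $C_k>0$ such that

$$Ax'\ge0\quad\text{implies}\quad (Ax')_i(k)\le C_k\sum_{l=0}^{d-1}\|x'(l)\|.$$

Put $z_i(k)=kC_k$ for $k\in E$, and $z=0$ elsewhere. No $x'$ satisfies $Ax'\ge z$, so $(z,0)\notin H$. But each finite truncation of $z$ is majorized by a positive multiple of $Ax$. Hence $(z,0)$ lies in the closure of $H$.

Conversely, assume (F$_\infty$), and let $y_0$ be supported in $[-N,N]$. Consider the forms $a_\gamma(x)=(Ax)_\gamma$ for $\gamma\in\Gamma_N$, and one more form $a_*(x)=-\langle x,y_0\rangle$. Let $C$ be the cone on which all of them are non-negative. If $x\in C$, Lemma 3.2 with $z=0$ and condition (F$_\infty$) show that only finitely many $a_\gamma(x)$ are nonzero.

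Let $\Gamma^0$ be the set of indices whose forms vanish on $C$, and $\Gamma^1$ the set of the others. For each $\gamma\in\Gamma^1$ choose a point of $C$ at which $a_\gamma>0$. The sum of these points, with sufficiently small positive coefficients, converges in $X$ to a point $x^*\in C$ at which all these forms are positive. Therefore $\Gamma^1$ is finite.

Let $V$ be the common kernel of the forms indexed by $\Gamma^0$. Then

$$a_\gamma(x)\ge0\ \text{ for all }\gamma\in\Gamma^0\quad\text{implies}\quad x\in V, \tag{3.2}$$

because $x+tx^*\in C$ for large $t$.

Let $(z,r)$ belong to the closure of $H$, and put $z_*=-r$. There are $x^\nu$ with $\liminf a_\gamma(x^\nu)\ge z_\gamma$ for all $\gamma\in\Gamma^0$. Lemma 3.3 applies to $\Gamma^0\setminus\{*\}$, with $\pi$ the restriction to a sufficiently large interval containing $[-N,N]$. Subtracting elements of $V$, we may assume that each $\pi x^\nu$ is orthogonal to $\pi V$.

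Suppose that $\|\pi x^\nu\|\to\infty$ along a subsequence. Applied to $x^\nu/\|\pi x^\nu\|$, the lemma gives an $x$ with $\|\pi x\|=1$, $\pi x\perp\pi V$ and $a_\gamma(x)\ge0$ on $\Gamma^0$. This contradicts (3.2).

Hence $\{\pi x^\nu\}$ is bounded, and the lemma gives an $x$ with $a_\gamma(x)\ge z_\gamma$ on $\Gamma^0$. Adding a multiple of $x^*$ secures the finitely many inequalities indexed by $\Gamma^1$. Lemma 3.2 secures those outside $\Gamma_N$. Thus $(z,r)\in H$.

The alternative between bounded and unbounded sequences follows [9; Lemma 2.1]. Finitely many exceptional constraints also occur in the finite-dimensional theorems of [10; §21].

COROLLARY. *For problem* (1.1), *condition* (F) *implies that $H$ is closed.*

EXAMPLE 3.1. Let $n=1$ and $(Ax)(k)=(x(k),\,x(k)-x(k+1))$. Then $J_+=\{1,2\}$ and $J_-$ is empty. Summation by parts shows that (F$_\infty$) holds exactly when all partial sums $\sum_{k\le l}y_0(k)$ are non-negative and the total sum is positive. Condition (F) holds for no $y_0$.

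For a set $J$ of rows, denote by $A_J$ the corresponding part of $A$.

THEOREM 3.2. *The following conditions are equivalent, and they are decidable for rational $A$.*

(a) *$H$ is closed for $y_0=0$.*

(b) *$H$ is closed for every $y_0$.*

(c) *$J_+$ and $J_-$ are the same set $J$, and $A_J(X)$ contains no sequence $(\lambda^kv)_k$ with $\lambda>0$, $v\ge0$, $v\ne0$.*

PROOF. Conditions (a) and (b) are equivalent by Theorem 3.1.

Assume (a). A convergent sum of all translates of $\xi^+$, with positive coefficients, gives an $x^*$ such that $Ax^*\ge0$ and the rows in $I_+$ are positive at all times. By (F$_\infty$), $I_+\subset I_-$, and equality holds by symmetry. Suppose that $A_Jx=(\lambda^kv)_k$ as in (c). Lemma 3.2 and the addition of a multiple of $x^*$ give an $x'$ with $Ax'\ge0$ and $A_Jx'\ge A_Jx$, contrary to (F$_\infty$).

Assume (c). It suffices to show that the cone $C$ of non-negative elements of $A_J(X)$ is $\{0\}$. Use Lemma 3.3 with $\Gamma=J\times\mathbb Z$ and $N=0$. It shows that

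$$C_1=\{A_Jx;\ A_Jx\ge0,\ \pi x\perp\pi(\ker A_J),\ \|\pi x\|=1\}$$

is compact, and clearly $0\notin C_1$. By Lemma 3.1 (b) and its mirror image, $A_Jx\ge0$ and $\pi x=0$ imply $A_Jx=0$. Hence every nonzero element of $C$ is a positive multiple of an element of $C_1$.

Suppose that $C\ne\{0\}$. Some finite sum $\varphi$ of coordinates is positive on $C_1$, so $\{s\in C;\ \varphi(s)=1\}$ is a nonempty compact convex set. The shift followed by normalization maps it continuously into itself. By the Schauder–Tychonoff theorem there is a fixed point. It has the form $(\lambda^kv)_k$, contrary to (c).

For rational $A$, the sets $J_\pm$ are found by linear programming over $\mathbb Q(t)$, as in Lemma 3.1. The kernel of $A_J^*$ is spanned by the translates of finitely many rational sequences $w^l$, computable from the Smith normal form of $A_J(t)$. By Toeplitz's theorem, $(\lambda^kv)_k\in A_J(X)$ means that $\sum_k\lambda^kv\cdot w^l(k)=0$ for all $l$. Tarski's decision procedure for the real field therefore decides (c).

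The situation changes when $y_0$ is prescribed. Fix a counter machine with two absorbing states $q_+$ and $q_-$, such that the sets $N_+$ and $N_-$ of inputs leading to them are both non-recursive. Let $N_0$ be the set of the remaining inputs. Since $N_+$ and $N_-$ are recursively enumerable, neither $N_0$ nor $N_0\cup N_+$ is recursively enumerable.

THEOREM 3.3. *There are one rational operator $A$ with $d=1$ and a computable sequence of rational $y^j\in Y$ such that the following statements hold for $y_0=y^j$ and $z_0=0$.*

(a) *If $j\in N_+$, then $H$ is closed and $M=M^*=0$.*

(b) *If $j\in N_-$, then $H$ is not closed and $M=M^*=-\infty$.*

(c) *If $j\in N_0$, then $H$ is not closed, $M=0$ and $M^*=-\infty$.*

*In particular, neither the closedness of $H$ nor the equality $M=M^*$ is decidable.*

PROOF. Apply Lemma 2.3 to the machine. Obtain $c$ from $\mathbf 1$ by raising the coordinate of $q_+$ to $2$, and $c'$ by doing the same for $q_-$. Then

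$$\Delta_j=\Phi_c(e_j)-\Phi_{c'}(e_j)$$

is positive, negative or zero according as $j$ lies in $N_+$, $N_-$ or $N_0$.

Let $x=(u,\rho,p,s,\alpha,\eta,\theta)$. Let $Ax\ge0$ consist of (2.1) and the following polyhedral conditions, all imposed for every $k\in\mathbb Z$:

$$0\le p(k)\le3s(k)\mathbf 1,\qquad p(k)\le s(k)c'+\beta B^Tp(k+1),$$

$$s(k+1)=s(k),\qquad s(k)\ge0,\qquad \alpha(k+1)=2\alpha(k),$$

$$\eta(k)\ge\|u(k)-s(k)e'-\alpha(k)e''\|,\qquad \theta(k)\ge|\alpha(k)-s(k)|.$$

Define

$$\langle x,y^j\rangle=\rho(0)-p(0)\cdot Be_j+4L\big(\eta(0)+\theta(j)\big).$$

Suppose that $Ax\ge0$. Then $s$ is constant and $\|u(0)-se_j\|\le\eta(0)+\theta(j)$. The function $\Phi_c$ is positively homogeneous, with Lipschitz constant at most $2\sum_{k\ge1}\beta^{k-1}L^k\le3L$. Lemmas 2.1 and 2.2 give $\rho(0)\ge\Phi_c(u(0))$ and $p(0)\cdot Be_j\le s\Phi_{c'}(e_j)$. Hence

$$\langle x,y^j\rangle\ge s\Delta_j+L\big(\eta(0)+\theta(j)\big). \tag{3.3}$$

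We next construct a solution $x^j$ with $s=1$ and $\langle x^j,y^j\rangle=\Delta_j$. For $k\ge0$ take the extremal solutions of Lemmas 2.1 and 2.2 for $e_j$, with weights $c$ and $c'$ respectively. For $k<0$ put $u(k)=p(k)=0$ and $\rho(k)=c\cdot u(k+1)+\beta\rho(k+1)$. Finally put $\alpha(k)=2^{k-j}$, and take $\eta$ and $\theta$ as small as allowed.

Let $j\in N_+$. Then $M=0$ by (3.3). Suppose that $Ax\ge0$ and $\langle x,y^j\rangle\le0$. By (3.3), $s=\eta(0)=\theta(j)=0$. It follows that $p=0$, $\alpha=0$, $u(0)=0$ and $\rho(0)=0$, and then that $u$ and $\rho$ vanish for $k\ge0$. Splitting off the values of $\eta$ and $\theta$ at positive times, we write $x$ as the sum of two solutions, one vanishing near $-\infty$ and the other near $+\infty$. Thus (F$_\infty$) holds, and (a) follows from Theorems 3.1 and 1.1.

Let $j\notin N_+$. The row $s(k)\ge0$ belongs to $J_+$, since $s$ is constant on every solution. So $x^j$ violates (F$_\infty$), and $H$ is not closed. If $j\in N_-$, the multiples of $x^j$ give $M=-\infty$, and $M^*\le M$.

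If $j\in N_0$, then $M=0$ by (3.3). For $N\ge0$, replace $\rho(k)$ in $x^j$ by

$$\rho(k)-\beta^{N-k}\rho(N). \tag{3.4}$$

This preserves all constraints except possibly $\rho(k)\ge0$ for $k>N$. It changes the cost to $-\beta^N\rho(N)$, which is negative by Lemma 2.3 (a). Hence $y^j$ follows from no finite set of constraints. Therefore $y^j\notin K$ and $M^*=-\infty$.

REMARK 3.1. The gap can be made finite. Adjoin a scalar sequence $\tau$ with the constraints $\tau(k)\ge\langle x(\cdot+k),y^j\rangle$ and $\tau(k)\ge-1$, and minimize $\tau(0)$. The new primal value is $0$ if $y^j$ is a consequence of $A$, and $-1$ otherwise. The new dual value is $0$ if $y^j\in K$, and $-1$ otherwise. Thus the equality $M=M^*$ is undecidable even when both problems are known to be feasible.

## §4. The closedness of the set $H^*$ and Farkas' lemma

Throughout this section $z_0=0$, so that $H^*$ is closed exactly when every consequence of $A$ lies in $K$.

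Let $\operatorname{sat}$ truncate each coordinate of a vector to $[-1,1]$. We use the following theorem of Blondel, Bournez, Koiran and Tsitsiklis [1]: no algorithm decides, for a rational square matrix $G$, whether the map $g(\xi)=\operatorname{sat}(G\xi)$ is nilpotent, that is, whether some iterate of $g$ vanishes identically.

THEOREM 4.1. *No algorithm decides, for rational $A$ with $d=1$ and arbitrary $m,n$, whether $H^*$ is closed. Equivalently, it is undecidable whether the Farkas lemma conjectured in* [12] *holds for a given system.*

PROOF. Let $G$ be given. For $u=(u^1,u^2,u^3,u^4)$ put

$$Eu=u^1-u^2-u^3+u^4,\qquad Bu=(GEu,\,GEu,\,-GEu,\,-GEu),$$

$$b=(0,-\mathbf 1,0,-\mathbf 1),\qquad f_s(u)=(Bu+sb)^+.$$

Then $Ef_s(u)=s\,g(Eu/s)$ for $s>0$. Write $\Phi(e,s)$ for the function $\Phi_{\mathbf 1}(e)$ formed with $f_s$.

Let $Ax\ge0$, for $x=(u,\rho,s)$, consist of $s(k+1)=s(k)\ge0$ and of (2.1) with $f=f_{s(k)}$ and $c=\mathbf 1$. A solution on a right half-line whose initial $u$ is non-negative extends to $\mathbb Z$. Indeed, since $b\le0$, we may put $u=0$ at earlier times and define $\rho$ there by equality.

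*If $g$ is nilpotent, then $K$ is closed.* Let $g^l=0$. Then $f_s^{l+1}=0$ for $s>0$, and for $s=0$ by continuity. Let $y$ be a consequence supported in $[-N,N]$, and let $x$ satisfy the constraints at the times $-N-1\le k\le N+l+1$. Lemma 2.1 gives $\rho(N)\ge\Phi(u(N),s)$.

We can therefore continue $x|_{[-N,N]}$ to the right by $u(k+1)=f_s(u(k))$ and $\rho(k+1)=\Phi(u(k+1),s)$, and to the left as above. This yields a solution on $\mathbb Z$, so $\langle x,y\rangle\ge0$. Thus $y$ follows from finitely many constraints, and $y\in K$ by the ordinary Farkas lemma.

*If $K$ is closed, then every orbit of $g$ reaches $0$.* Given $\xi$, choose $e\ge0$ with $Ee=\xi$. By Lemma 2.1, $\Phi$ is the minimum of $\rho(0)$ over a convex cone of sequences, with $(u(0),s)$ prescribed. Hence $\Phi$ is a finite sublinear function, and it has a linear minorant $\ell$ with $\ell(e,1)=\Phi(e,1)$. The inequality

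$$\rho(0)-\ell(u(0),s(0))\ge0$$

is a consequence of $A$, so it follows from finitely many constraints.

Take the solution with $s=1$, $u(k)=f_1^k(e)$ and $\rho(k)=\Phi(u(k),1)$ for $k\ge0$. It gives equality. Modify it by (3.4) with $N$ so large that those finitely many constraints still hold. We obtain $\rho(N)=0$, whence $g^{N+1}(\xi)=Eu(N+1)=0$.

Finally we claim that $g$ is nilpotent if and only if $G$ is a nilpotent matrix and $K$ is closed. Each $g^l$ agrees with $G^l$ near $0$, so necessity follows from the first step. Conversely, let $G^l=0$ and let $K$ be closed. Then $g^l=0$ on an open neighborhood $U$ of $0$. By the second step the open sets $(g^k)^{-1}(U)$ cover the unit cube, so finitely many of them do. As $g$ takes its values in this cube and $g(0)=0$, the map $g$ is nilpotent.

Nilpotence of a matrix is decidable. An algorithm for the closedness of $K$ would therefore contradict [1].

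We close by showing what remains of Farkas' lemma for an arbitrary $A$.

THEOREM 4.2. (a) *Let $A$ be arbitrary, and let $\kappa$ be as in §3. An element $y$ supported in $[-N,N]$ is a consequence of $A$ if and only if there are $w^\nu\in Q^+$ such that every $A^*w^\nu$ is supported in $[-N-\kappa,N+\kappa+d]$ and $A^*w^\nu\to y$.*

(b) *For the operator $A$ of Theorem 3.3, the set of rational consequences is not recursively enumerable.*

PROOF. (a) Sufficiency is clear. Let $y$ be a consequence, and let $\pi$ be restriction to $[-N-\kappa,N+\kappa+d]$. Exhaust $\Gamma_N$ by an increasing sequence of finite sets $F_\nu$, and put

$$C_\nu=\{\pi x;\ Ax\ge0\text{ on }F_\nu\}.$$

These are decreasing polyhedral cones in a finite-dimensional space. By Lemma 3.3 their intersection is $\{\pi x;\ Ax\ge0\text{ on }\Gamma_N\}$, and $y$ is non-negative on it by Lemma 3.2. Hence $y$ lies in the closure of the union of the dual cones of the $C_\nu$. By the ordinary Farkas lemma, each element of these dual cones has the form $A^*w$ with $w\in Q^+$.

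(b) By Theorem 3.3, $y^j$ is a consequence exactly when $j\in N_0\cup N_+$, and this set is not recursively enumerable.

REMARK 4.1. Part (b) shows that the conjecture of [12] cannot be repaired by admitting a larger class of finite certificates. If every rational consequence, and nothing else, had a finite certificate checkable by an algorithm, then a search through the certificates would enumerate the consequences.
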